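# Exact Empirical Risk Minimization in Smoothed Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of exactly minimizing the number of training errors when an adversary chooses $n$ labeled points in $[-1,1]^d$ and each point is then perturbed by Gaussian noise of known standard deviation $\sigma\le1$. We give an algorithm which, with probability at least $1-\delta$ over the noise, returns a halfspace with the fewest errors on the perturbed sample. Its expected number of real arithmetic operations is
$$n\,\sigma^{-(d-1)}\Big(d+\log\frac{n}{\sigma\delta}\Big)^{O(d)}.$$
For fixed $d$ and $\sigma$ this is near-linear in $n$, whereas the classical exact algorithms take time of order $n^d$. No margin, identifiability or label model is assumed. The proof rests on a stability theorem for almost-minimizers of the empirical error which holds at every scale down to a single error. We obtain a similar bound for every fixed compact analytic family of classifiers with nonsingular decision boundaries, when $\sigma\le c/\sqrt{\log(n/\delta)}$. Under the randomized Exponential Time Hypothesis, the bound for halfspaces cannot be improved to $f(d)(n/\sigma)^{o(d)}$.

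**Keywords:** empirical risk minimization, stability, smoothed analysis, halfspaces, branch and bound

## 1. Introduction

Empirical risk minimization (ERM) with the zero-one loss is a basic procedure of learning theory, but it is expensive even for halfspaces. The problem is NP-hard when the dimension $d$ is part of the input (see Ben-David et al., 2003). In fixed dimension it can be solved in time $O(n^d)$ (Dobkin et al., 1996), and Munteanu et al. (2026) give a matching lower bound for algorithms that use only sidedness queries. Faster methods are available when the optimal number of errors is small (Chan, 2005), or when $\epsilon n$ additional errors are tolerated, at a cost of about $n+\epsilon^{-d}$ (Matheny and Phillips, 2021).

Caponnetto and Rakhlin (2006) proved that, over a Donsker class, the functions whose empirical risk is within $o(n^{-1/2})$ of the minimum form a set of vanishing diameter. This holds even when the expected risk has many minimizers. They suggested that such stability might confine the search for a minimizer to a small ball, and so make ERM easier on average than in the worst case. Kur et al. (2023) later obtained non-asymptotic stability results for least squares over convex classes.

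We establish a computational consequence of this kind in the smoothed model of Spielman and Teng (2004). The points and labels are arbitrary, and the only randomness is a Gaussian perturbation of the points. For fixed $d$ and noise level, exact ERM over halfspaces then takes time $n\,\mathrm{polylog}(n)$, so the dimension leaves the exponent of $n$. The guarantee holds with high probability over the perturbation. The algorithm does not produce a certificate of optimality.

The perturbation does not make the objective smooth. The empirical error is still a step function on an arrangement with order $n^d$ cells. Its expectation may have many minimizers, or may be constant. Localization around a unique nondegenerate optimum, as in Kim and Pollard (1990), is therefore unavailable.

Our proof has two parts. The first is a stability theorem: within a small region of parameter space, the hypotheses within $k$ errors of the best one occupy, on average, polylogarithmically many cells of diameter about $k^2$, where distance counts disagreements. The second is a polynomial, computed from the data, which tracks the empirical error on each cell of diameter $\rho$ to within about $\sqrt\rho$. The two scales match. A branch-and-bound search therefore keeps only polylogarithmically many cells at each resolution, until the cells are small enough for exhaustive search.

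Several of these ideas have precedents. Beier and Vöcking (2006) turn gaps between the best solutions into exact algorithms when the coefficients of a binary program are perturbed. Our stability proof is related to the isolation lemma of Mulmuley et al. (1987), especially to its proof by Ta-Shma (2015), which modifies an instance in favor of the current winner. Grill et al. (2018) use the scarcity of near-optimal points to optimize a one-dimensional Brownian path. In learning theory, smoothed analysis has been applied to the perceptron (Blum and Dunagan, 2002) and to approximate agnostic learning (Kane et al., 2013; Chandrasekaran et al., 2024). We know of no earlier smoothed bound for exact agnostic ERM over halfspaces in which the exponent of $n$ is independent of $d$.

Section 2 fixes notation and recalls two algorithmic tools. Section 3 states the main result and reduces it to a local problem. Section 4 gives the stability theorem, and Section 5 uses it to solve the local problem. Section 6 treats nonlinear classes, Section 7 gives the lower bound, and Section 8 concludes. The two probabilistic proofs are in the appendices.

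## 2. Notation and Background Results

**Definition 1** *A $\sigma$-perturbed sample in $\mathbb R^D$ is a sequence $(X_i,y_i)$, $i\le n$, with $X_i=a_i+\sigma G_i$. The centers $a_i\in[-1,1]^D$ and labels $y_i\in\{-1,1\}$ are arbitrary and fixed, and the $G_i$ are independent standard Gaussian vectors.*

An algorithm receives the $X_i$, the $y_i$ and $\sigma$, but not the centers. A real function $g$ errs on $(x,y)$ if $yg(x)\le0$. We count errors without dividing by the sample size.

**Definition 2** *For an error count $L$ on a set $T$ and $k\ge0$, the set of $k$-almost-minimizers is*
$$\mathcal M^k=\{z\in T: L(z)\le\min_T L+k\}.$$

Time means the number of operations on real numbers, including comparisons and square roots. Output parameters may be represented as real algebraic numbers. Logarithms are natural, and constants are absolute except in Section 6.

The first tool comes from real algebraic geometry (Basu et al., 2006, Chapters 7 and 13).

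**Proposition 3** *A family of $r$ polynomials of degree at most $\Delta$ in $d$ variables realizes at most $(2r\Delta)^{O(d)}$ sign vectors in $\{-,0,+\}^r$. In time $(2r\Delta)^{O(d)}$ one can list them, together with a point realizing each. The sign of a further polynomial of degree at most $\Delta$ at such a point can be found within the same bound.*

The second is the construction of a well-conditioned basis for $\ell_1$ (Clarkson, 2005; Dasgupta et al., 2009).

**Proposition 4** *Suppose $b_1,\dots,b_m$ span $\mathbb R^q$. In time $O(mq^{O(1)}\log 2m)$ one can find a linear change of coordinates after which*
$$\sum_i\|b_i\|_1\le2q^2,\qquad \|z\|_\infty\le\sum_i|\langle b_i,z\rangle|\quad\text{for all }z\in\mathbb R^q. \tag{1}$$

## 3. Main Result

**Theorem 5** *There is a deterministic algorithm with the following property. Let $0<\sigma\le1$ and $0<\delta\le1/3$. On every $\sigma$-perturbed sample in $\mathbb R^d$, with probability at least $1-\delta$, it returns an exact minimizer over $(w,w_0)\in\mathbb R^{d+1}$ of*
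$$\#\{i: y_i(\langle w,X_i\rangle+w_0)\le0\}.$$
*Its expected running time is at most $n\,\sigma^{-(d-1)}\big(d+\log\frac n{\sigma\delta}\big)^{O(d)}$.*

Suppose, for example, that $\delta=1/n$ and $1/\sigma$ is polylogarithmic in $n$. The time is then $n^{1+o(1)}$ for $d=o(\log n/\log\log n)$, and polynomial for $d=O(\log n/\log\log n)$. At $\sigma=1/n$ and fixed $d$, the bound returns to $n^d$ up to logarithms. By conditioning on the centers and labels, the theorem also covers i.i.d. samples of $(A+\sigma G,Y)$, where $(A,Y)$ has any law on $[-1,1]^d\times\{-1,1\}$ and $G$ is independent of it.

We reduce the theorem to the following problem.

**Definition 6** *A local problem consists of a polynomial map $\phi:\mathbb R^d\to\mathbb R^q$ of degree at most $\Delta$, vectors $b_1,\dots,b_m\in\mathbb R^q$, and independent thresholds $t_1,\dots,t_m$, such that:*

1. *$|\langle b_i,\phi(v)\rangle|\le1/2$ for all $v\in V=[-1,1]^d$;*
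2. *$t_i$ has a density $p_i$ on $[-1,1]$ proportional to $\exp(\alpha_it-\gamma_it^2/2)$, where $|\alpha_i|\le1/4$ and $0\le\gamma_i\le1/4$.*

*The task is to minimize $\#\{i:t_i\le\langle b_i,\phi(v)\rangle\}$ over $V$, without knowing the $\alpha_i$ or $\gamma_i$.*

Throughout, $H$ is an integer satisfying
$$H\ge\max(C_0,\ d,\ q,\ \Delta,\ \log 2m), \tag{2}$$
where $C_0$ is a sufficiently large absolute constant. The constants in exponents of $H$ do not depend on $C_0$. The next lemma is proved in Section 5.

**Lemma 7** *There is a deterministic algorithm which returns a minimizer and the minimum value of a local problem with probability at least $1-e^{-H^3}$, in expected time $mH^{O(d)}$. For arbitrary thresholds in $[-1,1]$ it stops within time $(mH)^{O(d)}$.*

**Corollary 8** *Let $t_i\sim N(\mu_i,\sigma^2)$, $i\le n$, be independent with unknown means. Assume (2) with $m=n$ and put $\omega=\sigma/H^2$. Let $s_i(v)=c_i+\langle b_i,\phi(v)\rangle$ satisfy $|s_i-c_i|\le\omega/2$ on $V$. Call $i$ active if $|t_i-c_i|\le\omega$, and let $I$ be the set of active indices.*

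*For $i\notin I$, the indicator $\mathbf 1\{t_i\le s_i(v)\}$ is constant on $V$. Given $I$, the sum of the remaining indicators can be minimized with probability at least $1-2e^{-H^3}$, in expected time $H^{O(d)}\,\mathbb E|I|+e^{-H^3/2}$.*

**Proof** The first assertion is immediate. Conditionally on $I$, the variables $(t_i-c_i)/\omega$, $i\in I$, are independent. Their densities have the form in Definition 6, with
$$\alpha_i=\frac{\mu_i-c_i}{\sigma H^2},\qquad\gamma_i=H^{-4}.$$
Hence Lemma 7 applies, with vectors $b_i/\omega$, unless $I$ contains an index for which $|\mu_i-c_i|>\sigma H^2/4$. This exception is determined by $I$. Its probability is at most $2n\exp(-(H^2/4-1)^2/2)\le e^{-H^3}$, and its contribution to the expected time is at most $e^{-H^3}(nH)^{O(d)}\le e^{-H^3/2}$. ∎

**Proof [Theorem 5]** Put $H=\lceil C_0(d+\log\frac n{\sigma\delta})\rceil$ and $\omega=\sigma/H^2$. With probability at least $1-\delta/2$, every coordinate of every $X_i$ has modulus less than $H^2$. Then $\|X_i\|_1<H^3$, and it suffices to search over $\|w\|_\infty=1$ and $|w_0|\le H^3$. The endpoints $w_0=\pm H^3$ give the two constant classifiers on the sample.

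Consider separately the $2d$ cases $w_j=\varepsilon$, where $j\le d$ and $\varepsilon=\pm1$. Write $X_{i,-j}$ for $X_i$ without its $j$th coordinate, and condition on all these vectors. The algorithm skips the case if one of their coordinates has modulus at least $H^2$. Example $i$ is an error exactly when $t_i\le s_i$, where
$$t_i=\varepsilon y_iX_{ij},\qquad s_i(w_{-j},w_0)=-y_i(\langle w_{-j},X_{i,-j}\rangle+w_0).$$
The $t_i$ are independent Gaussians of variance $\sigma^2$.

Tile $[-1,1]^{d-1}\times[-H^3,H^3]$ by closed cubes of side $h=1/\lceil2H^5/\sigma\rceil$. On each cube, $s_i$ differs from its value at the center by at most $(H^3+1)h/2\le\omega/2$. After rescaling the cube to $V$, Corollary 8 applies with $\phi$ the identity.

Group the cubes into $(2/h)^{d-1}$ columns along the $w_0$ axis. In a column whose centers have first coordinates $w^\circ$, put
$$u_i=\varepsilon X_{ij}+\langle w^\circ,X_{i,-j}\rangle.$$
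Index $i$ is active in the cube centered at height $w_0^\circ$ exactly when $|u_i+w_0^\circ|\le\omega$. It is therefore active in $O(H^3)$ cubes of the column. By sorting the $u_i$ and using binary search, we list in time $nH^{O(1)}$ the cubes that have an active index, their active sets, and the number of errors among their inactive examples.

The other cubes need not be examined. The error count is constant on each maximal run of them, and each run shares a face with a listed cube. Indeed, on the event above $|u_i|<H^3$, so every column contains a listed cube.

Apply Corollary 8 to each listed cube and return the best result. There are at most $e^{H^2}$ cubes in all, so the probability that some call fails is at most $2e^{H^2-H^3}\le\delta/2$. The expected time is at most $2d(2/h)^{d-1}nH^{O(d)}=n\sigma^{-(d-1)}H^{O(d)}$. ∎

## 4. Stability of almost-ERM at Every Scale

Fix a local problem. If all $b_i$ vanish there is nothing to do. Otherwise, pass to their span and apply Proposition 4, transforming $\phi$ so that the products $\langle b_i,\phi\rangle$ are unchanged. We may thus assume (1). Write
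$$T=\phi(V),\qquad\beta_i=\|b_i\|_1,\qquad L(z)=\#\{i:t_i\le\langle b_i,z\rangle\}.$$
Then $\sum_i\beta_i\le2H^2$ and $T\subset[-m/2,m/2]^q$. The logarithm of $p_i$ varies by at most $5/8<\log2$ on $[-1,1]$, so
$$1/4\le p_i\le1. \tag{3}$$

Let $\rho_0$ be the power of two in $(m,2m]$, and subdivide $[-\rho_0/2,\rho_0/2)^q$ dyadically into half-open boxes. For $\rho\in\{1,2,4,\dots,\rho_0\}$, let $\mathcal B_\rho$ be the set of boxes of side $\rho$ that meet $T$. We have
$$|\mathcal B_\rho|\le(2m)^q\le e^{H^2}. \tag{4}$$
For each such box, Proposition 3 supplies a point $z_B\in B\cap T$. Neither the boxes nor these points depend on the thresholds.

**Theorem 9** *For every local problem, every $k\ge0$ and every side length $\rho$ as above,*
$$\mathbb E\,\#\{B\in\mathcal B_\rho:B\cap\mathcal M^k\ne\emptyset\}\le\big(H(1+k^2/\rho)\big)^{O(d)}.$$

The proof is in Appendix A. To compare the statement with that of Caponnetto and Rakhlin (2006), write $k=m\xi\ge1$ and take $\rho$ of order $k^2$. The almost-minimizers of tolerance $\xi$ then lie in an expected $H^{O(d)}$ sets. Within each set, two hypotheses disagree on an expected fraction $O(H^2m\xi^2)$ of the examples. Their threshold $\xi\approx m^{-1/2}$ reappears, and the estimate continues down to $\xi=1/m$. An exact algorithm needs this entire range.

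## 5. From Stability to an Algorithm

On a box of side $\rho$, the function $L$ can vary by order $\rho$. Theorem 9 is useful only if its minimum there can be estimated to within about $\sqrt\rho$. Variation beyond that scale comes from $\mathbb EL$, which is smooth but unknown. We estimate it from the thresholds by an orthogonal series.

Let $P_j$ be the Legendre polynomials, and define
$$K(u,t)=\sum_{j=0}^{3H}\big(j+\tfrac12\big)P_j(u)P_j(t),\qquad \widetilde L(z)=\sum_{i=1}^m\int_{-1}^{\langle b_i,z\rangle}K(u,t_i)\,du.$$
Since $|P_j|\le1$ on $[-1,1]$, we have $|K|\le8H^2$ on $[-1,1]^2$. Put $W=L-\widetilde L$. For a unit box $B$, let
$$J_B=\{i:|t_i-\langle b_i,z_B\rangle|\le\beta_i\}.$$
Every example outside $J_B$ has constant loss on $B$. The following lemma is proved in Appendix B.

**Lemma 10** *There is an event $\mathcal E$ of probability at least $1-e^{-H^3}$ on which:*

1. *$|W(z)-W(z')|\le H^6\sqrt\rho$ for every $\rho$, every $B\in\mathcal B_\rho$ and all $z,z'\in B\cap T$;*
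2. *$|J_B|\le H^4$ for every $B\in\mathcal B_1$.*

**Proof [Lemma 7]** First expand $\widetilde L\circ\phi$, a polynomial of degree $O(H^2)$ in $d$ variables. This takes time $mH^{O(d)}$. Put $\kappa_\rho=2H^6\sqrt\rho$. Starting with the single box of side $\rho_0$, repeat the following steps.

1. For each current box $B$, compute a number $e(B)$ within $1$ of
$$L(z_B)-\widetilde L(z_B)+\inf_{B\cap T}\widetilde L.$$
2. Discard $B$ if $e(B)$ exceeds the smallest current estimate by more than $2\kappa_\rho$.
3. If $\rho>1$, replace each surviving box by those of its children that meet $T$. If $\rho=1$, minimize $L$ exactly on $B\cap T$ for each survivor, and return the best parameter and its value.

*Cost per box.* The conditions $v\in V$ and $\phi(v)\in B$ involve $O(H)$ polynomials in $d$ variables. By Proposition 3, finding $z_B$ and evaluating $L(z_B)$ takes time $mH^{O(d)}$. Since $|\widetilde L|\le16H^2m$ on $T$, the other two terms in step 1 can be approximated by $O(H)$ steps of bisection, each using Proposition 3.

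To find the children, add the $q$ polynomials that bisect $B$. This also shows that only $H^{O(d)}$ children meet $T$. On a unit box, exact minimization consists of adding the polynomials $t_i-\langle b_i,\phi\rangle$ for $i\in J_B$ and listing sign vectors. On $\mathcal E$, this too costs $mH^{O(d)}$.

*Correctness.* On $\mathcal E$, Lemma 10 gives
$$\big|e(B)-\min_{B\cap T}L\big|\le\kappa_\rho.$$
Every estimate is therefore at least $\min_TL-\kappa_\rho$, and a box containing a global minimizer has estimate at most $\min_TL+\kappa_\rho$. Such a box is never discarded, so the output is exact.

*Number of boxes.* On $\mathcal E$, the same inequalities show that every survivor meets $\mathcal M^{4\kappa_\rho}$. Since $(4\kappa_\rho)^2/\rho=64H^{12}$, Theorem 9 bounds the expected number of boxes with this property by $H^{O(d)}$. There are $O(H)$ levels. The event $\mathcal E$ thus contributes $mH^{O(d)}$ to the expected time.

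For arbitrary thresholds, Proposition 3 applied to all the grid polynomials gives $|\mathcal B_\rho|\le(mH)^{O(d)}$. The whole computation then takes time $(mH)^{O(d)}$. This is at most $e^{H^3}$ when $C_0$ is large, so the complement of $\mathcal E$ contributes at most $1$. ∎

## 6. Nonlinear Classes

Allowing a polynomial map in Definition 6 lets us handle curved decision boundaries. In this section constants may depend on the family of classifiers.

**Theorem 11** *Let $g(\theta,x)$ be real analytic in a neighborhood of $[-1,1]^d\times[-2,2]^D$, and suppose that $\nabla_xg\ne0$ at every zero of $g$ in this box. Assume that $g$ can be evaluated, and Gaussian variables sampled, at unit cost. There are constants $c,C>0$ and a randomized algorithm with the following property.*

*Let $0<\delta\le1/3$ and $0<\sigma\le c/\sqrt{\log(n/\delta)}$. On every $\sigma$-perturbed sample in $\mathbb R^D$, with probability at least $1-\delta$, the algorithm returns an exact minimizer over $\theta\in[-1,1]^d$ of $\#\{i:y_ig(\theta,X_i)\le0\}$. Its expected time is at most $Cn\sigma^{-d}\log^C\frac n{\sigma\delta}$.*

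Examples include compact analytic families of nondegenerate ellipsoids. They also include fixed neural networks with analytic activations, on parameter boxes where the gradient condition holds.

**Proof** *Charts.* By the analytic implicit function theorem and compactness, finitely many open product boxes cover $[-1,1]^d\times[-3/2,3/2]^D$, each of one of two kinds. Either $g$ has constant nonzero sign on the box, or on the box
$$\operatorname{sign}g(\theta,x)=\varepsilon\operatorname{sign}\big(x_j-s(\theta,x_{-j})\big)$$
for a coordinate $j$, a sign $\varepsilon$ and an analytic function $s$ whose graph lies in the box. We choose the charts so that each $s$ has a bounded holomorphic extension to a neighborhood of its closed domain. For some $r\in(0,1/4]$, the $\ell_\infty$-ball of radius $r$ around each point of the covered set lies in one chart. This finite list of charts is part of the algorithm.

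*Reduction to thresholds.* Set $\ell=\log\frac n{\sigma\delta}$ and $H=\lceil C_1\ell^d\rceil$. Tile the parameter box by $h^{-d}$ cubes of half-side $h=1/\lceil C_2H^2/\sigma\rceil$. We take $C_2$ large, and then $C_1$ large.

The algorithm draws $\widetilde X_i=X_i+\sigma G_i'$ with fresh standard Gaussian vectors $G_i'$. Given the $\widetilde X_i$, the $X_i$ are independent Gaussian vectors with covariance $(\sigma^2/2)\mathrm{Id}$. If $c$ is small, then with probability at least $1-\delta/3$,
$$\widetilde X_i\in[-3/2,3/2]^D\quad\text{and}\quad\|X_i-\widetilde X_i\|_\infty\le r\qquad\text{for all }i. \tag{5}$$

Fix a cube with center $\theta_0$. For each $i$, choose a chart containing the $r$-ball around $(\theta_0,\widetilde X_i)$. Examples in charts of the first kind contribute a constant. For the others, condition also on $X_{i,-j}$, where $j$ is the coordinate of the chart. Skip the cube if the conditioned data already violate (5). On (5), these examples have loss $\mathbf 1\{t_i\le s_i(\theta)\}$, where
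$$t_i=\varepsilon y_iX_{ij},\qquad s_i(\theta)=\varepsilon y_is(\theta,X_{i,-j}).$$
Let $L$ be the sum of these indicators, defined for all values of the $t_i$. Conditionally, the $t_i$ are independent Gaussians of variance $\sigma^2/2$.

*Polynomial approximation.* Put $\eta=\delta\sigma h^d/(3n^2)$. Tensor Chebyshev interpolation of a bounded holomorphic function converges geometrically in the degree. Computing the values at the nodes by bisection on $g$, and adding a small constant, we obtain polynomials $\hat s_i$ of degree $O(\log(1/\eta))$ such that
$$s_i\le\hat s_i\le s_i+\eta$$
on the cube. This costs $\ell^{O(1)}$ per example. The degree and the number of monomials are $O((\ell+\log H)^d)$, which is at most $H$ for large $C_1$. The oscillation of $\hat s_i$ is $O(h+\eta)$. For large $C_2$, Corollary 8 therefore applies to the resulting count $\hat L$, with $\sigma/\sqrt2$ in place of $\sigma$.

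*Exactness.* Let $L^\eta$ be $L$ with every $t_i$ replaced by $t_i-\eta$, so that $L\le\hat L\le L^\eta$. The laws of the two threshold vectors are within $n\eta/\sigma$ in total variation. The minima over the cube lie in $[0,n]$, so
$$\mathbb E\big[\min L^\eta-\min L\big]\le n^2\eta/\sigma=\delta h^d/3.$$
The difference is a nonnegative integer, and hence vanishes except with probability $\delta h^d/3$. When it vanishes, every minimizer of $\hat L$ minimizes $L$, with the same value.

Return the best result over all cubes. The failure probability is at most $\delta/3+\delta/3+2h^{-d}e^{-H^3}\le\delta$, and the expected time is $nh^{-d}H^{O(1)}$. ∎

## 7. Dependence on the Noise Level

We now show that the dimension cannot also be removed from the exponent of $1/\sigma$. The reduction encodes vertices in orthogonal planes, following Giannopoulos et al. (2009). What has to be checked is that it tolerates noise whose exponent does not depend on the dimension.

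**Theorem 12** *Suppose that an algorithm solves the problem of Theorem 5 with probability at least $0.9$, for all $d$, $\sigma$, centers and labels, in expected time $f(d)(n/\sigma)^{o(d)}$. Then, in the same model of computation with Gaussian sampling, $k$-Clique on $N$ vertices has a bounded-error algorithm with running time $f'(k)N^{o(k)}$.*

Such an algorithm would contradict the randomized Exponential Time Hypothesis for that model (see Chen et al., 2006).

**Proof** Add isolated vertices so that $4$ divides $N$ and $N$ is large in terms of $k$. Set $d=2k$ and $\gamma=(1-\cos(2\pi/N))/5$. For $\alpha=(j,a)\in[k]\times[N]$, let $e_\alpha\in(\mathbb R^2)^k$ have the unit vector of angle $2\pi a/N$ in block $j$, and zeros elsewhere. Call distinct indices $(j,a)$ and $(j',a')$ compatible if $j\ne j'$ and $aa'$ is an edge.

Write $B=2w_0$. An example at $-e/(2\tau)$ expresses the constraint $\langle w,e\rangle<\tau B$ if its label is $1$, and the reverse strict inequality if its label is $-1$. Use the following constraints, all of whose centers lie in $[-1,1]^d$:

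1. $\langle w,e_\alpha\rangle<2B$ for each $\alpha$, repeated $kN$ times;
2. $\langle w,e_\alpha+e_{\alpha'}\rangle<(2-4\gamma)B$ for each pair of distinct incompatible indices, repeated $kN$ times;
3. $\langle w,e_\alpha\rangle>(1-\gamma)B$ for each $\alpha$, once.

Thus $n\le3(kN)^3$. Take $\sigma=N^{-3}$. Since $\gamma$ has order $N^{-2}$, with probability at least $0.99$ all perturbations have Euclidean norm at most $\eta=\gamma/(48\sqrt k)$. Each constraint is then shifted by at most $4\eta\|w\|_2$. We claim that on this event the minimum error count is at most $kN-k$ exactly when the graph has a $k$-clique.

Given a clique $a_1,\dots,a_k$, take $w=\sum_je_{(j,a_j)}$ and $B=1$. All constraints of the first two types, and $k$ of the third, hold with slack at least $\gamma$. They still hold after the perturbation.

Conversely, suppose there are at most $kN-k$ errors. Then some perturbed copy of each constraint of the first two types holds, as do at least $k$ of the third type. The first type gives $\|w\|_\infty<2B+4\eta\|w\|_2$. Hence $B>0$ and $\|w\|_2\le6\sqrt kB$, so every shift is at most $\gamma B/2$. If two incompatible constraints of the third type held, we would have
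$$(2-3\gamma)B<\langle w,e_\alpha+e_{\alpha'}\rangle<(2-3.5\gamma)B,$$
which is impossible. The satisfied constraints of the third type therefore give a $k$-clique.

Stopping the algorithm at twenty times its expected-time bound and counting the errors of its output completes the reduction. ∎

## 8. Conclusions

We have shown that stability of almost-minimizers can change the computational complexity of ERM. For Gaussian-perturbed data, with the dimension and noise level fixed, an exactly optimal halfspace can be found with high probability in near-linear expected time, whatever the labels and the shape of the expected error. The method extends, at small noise levels, to compact analytic families with nonsingular boundaries.

Three questions remain open. We do not know whether a comparable running time is possible for an algorithm that never errs. Theorem 12 determines the exponent of $1/\sigma$ only up to its order in $d$. Finally, our proof does not cover families whose decision regions can collapse to thin slabs, such as unrestricted intersections of two halfspaces.

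## Appendix A.

We prove Theorem 9. For each box we move a few thresholds so as to favor that box. If it contained an almost-minimizer, then after the move all minimizers are near it. The move changes the law of the sample only slightly, and one sample can have all its minimizers near only a few boxes.

**Proof [Theorem 9]** Put $a=H^{-3}$ and $R=H^{11}(\rho+k^2)$. For $B\in\mathcal B_\rho$, call a box $B'\in\mathcal B_\rho$ far from $B$ if $\|z_{B'}-z_B\|_\infty>R$. Let $A_B$ be the event that $B$ meets $\mathcal M^k$. Let $E_B$ be the event that no box far from $B$ meets $\mathcal M^0$.

*The move.* Fix $B$ and write $s_i=\langle b_i,z_B\rangle\in[-1/2,1/2]$. Define
$$\lambda_i(u)=a\sqrt{\beta_i/u}\quad\text{for }\beta_i\rho<u\le\min(1/2,\,m\beta_i),$$
and $\lambda_i(u)=0$ otherwise. Note that $\lambda_i\le a$. Independently for each $i$, if $t_i=s_i-u_i$ with $u_i>0$, reflect $t_i$ to $s_i+u_i$ with probability $\lambda_i(u_i)/p_i(t_i)$. By (3) this probability is at most $4a$. Let $L'$ be the new error count and $N$ the number of reflected thresholds.

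For $z\in B\cap T$ and a reflected index $i$, we have $|\langle b_i,z\rangle-s_i|\le\beta_i\rho<u_i$. Each reflection thus removes one error at $z$, and
$$L'(z)=L(z)-N. \tag{6}$$
At any other point $z'$, a reflection removes at most one error, and it removes none if $u_i<|\langle b_i,z'\rangle-s_i|$.

*Distant competitors.* Let $B'$ be far from $B$. Put $r=\|z_{B'}-z_B\|_\infty\le m$ and $\ell_i=|\langle b_i,z_{B'}-z_B\rangle|$. Then $\ell_i\le\min(1,\beta_ir)$, and $\sum_i\ell_i\ge r$ by (1). Let $N_{B'}$ count the reflected indices with $u_i<\ell_i/2-\beta_i\rho$. For $z'\in B'\cap T$ we have $|\langle b_i,z'\rangle-s_i|\ge\ell_i-\beta_i\rho$, so
$$L'(z')\ge L(z')-N+N_{B'}. \tag{7}$$

On the interval $\beta_i\rho<u<\ell_i/2-\beta_i\rho$ we have $\lambda_i(u)\ge a/\sqrt r$. Consequently,
$$\mathbb EN_{B'}\ge\frac a{\sqrt r}\sum_i\Big(\frac{\ell_i}2-2\beta_i\rho\Big)\ge\frac a{\sqrt r}\Big(\frac r2-4H^2\rho\Big)\ge\frac{a\sqrt r}4\ge\max(16H^2,\,2k+2).$$
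The last two steps use $r>R$ and $H\ge C_0$. Since $N_{B'}$ is a sum of independent indicators, the Chernoff bound gives $\Pr(N_{B'}\le k)\le e^{-2H^2}$.

By (4), with probability at least $1-e^{-H^2}$ we have $N_{B'}>k$ for all far boxes. If $A_B$ also holds, then (6) and (7) show that the moved sample belongs to $E_B$. Writing $\Lambda_B$ for the density of the moved sample with respect to the original law, we obtain
$$\Pr(A_B)\le\mathbb E[\Lambda_B\mathbf 1_{E_B}]+e^{-H^2}. \tag{8}$$

*The change of measure.* The move lowers the density of $t_i$ by $\lambda_i(u)$ at $s_i-u$, and raises it by the same amount at $s_i+u$. Thus $\Lambda_B=\prod_i(1+\psi_i(t_i))$, where $\mathbb E\psi_i=0$, $|\psi_i|\le4a$, and
$$\sum_i\mathbb E\psi_i^2\le8\sum_i\int\lambda_i(u)^2\,du\le8a^2\log m\sum_i\beta_i\le H^{-2}.$$
Take $p=H^2$, so that $p|\psi_i|\le1$. Using $1+x\le e^x$, and $e^x\le1+x+x^2$ for $|x|\le1$, we get
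$$\mathbb E\Lambda_B^p\le\exp\Big(p^2\sum_i\mathbb E\psi_i^2\Big)\le e^p.$$
Together with (4), this yields
$$\mathbb E\max_B\Lambda_B\le\Big(\sum_B\mathbb E\Lambda_B^p\Big)^{1/p}\le e^2. \tag{9}$$

*Overlap of the events.* Fix any thresholds, and let $B^*$ be a box containing a minimizer. If $E_B$ holds, then $\|z_B-z_{B^*}\|_\infty\le R$. At most $q(2R/\rho+2)$ grid hyperplanes meet this ball, and points of the ball in different boxes have different sign vectors with respect to them. Composing their equations with $\phi$ and applying Proposition 3 gives
$$\sum_B\mathbf 1_{E_B}\le Q:=\big(H(1+k^2/\rho)\big)^{O(d)}.$$
Summing (8) over $B$, and using (4) and (9), we conclude that $\sum_B\Pr(A_B)\le e^2Q+1$. ∎

## Appendix B.

**Proof [Lemma 10]** *Bias.* The formula for $p_i$ defines an entire function, bounded by $e$ on the complex disc of radius $2$. By Cauchy's estimates, its Taylor polynomial of degree $3H$ approximates it on $[-1,1]$ to within $e2^{-3H}$. The kernel $K$ reproduces polynomials of this degree. Hence, for $|u|\le1$,
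$$|\mathbb EK(u,t_i)-p_i(u)|\le(16H^2+1)\,e\,2^{-3H}\le1/m. \tag{10}$$

*A fixed pair.* Let $z,z'\in T$, $r=\|z-z'\|_\infty$ and $\ell_i=|\langle b_i,z-z'\rangle|\le1$. The increment $W(z)-W(z')$ is a sum of independent terms $Y_i$, one for each example. By (3), (10) and $|K|\le8H^2$,
$$|Y_i|\le9H^2,\qquad|\mathbb EY_i|\le\ell_i/m,\qquad\mathbb EY_i^2\le2\ell_i+2(8H^2\ell_i)^2\le130H^4\ell_i.$$
Also $\sum_i\ell_i\le2H^2r$. Bernstein's inequality shows that, except with probability $2e^{-2H^3}$,
$$|W(z)-W(z')|\le C\big(H^{9/2}\sqrt r+H^5\big). \tag{11}$$

*Uniformity.* For a unit box $B$, the variable $|J_B|$ is a sum of independent indicators with mean at most $2\sum_i\beta_i\le4H^2$. The Chernoff bound gives $\Pr(|J_B|>H^4)\le2^{-H^4}$.

Let $\mathcal E$ be the event that $|J_B|\le H^4$ for every unit box and that (11) holds for every pair of representatives of unit boxes. By (4), its complement has probability at most
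$$2e^{2H^2-2H^3}+e^{H^2}2^{-H^4}\le e^{-H^3}.$$

On $\mathcal E$, if $z\in T$ lies in the unit box $B$, then
$$|W(z)-W(z_B)|\le|J_B|+8H^2\sum_i\beta_i\le17H^4.$$
If $z$ and $z'$ lie in one box of side $\rho$, so do the representatives of their unit boxes. Combining the last bound with (11) gives
$$|W(z)-W(z')|\le C\big(H^{9/2}\sqrt\rho+H^5\big)+34H^4\le H^6\sqrt\rho.\qquad∎$$
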